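# Maximum Entropy and the Price of Using One Distribution for Every Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Entropy (MaxEnt) distribution is worst-case optimal for logarithmic loss, but once adopted it is used for decisions of every kind. We determine how well one distribution can stand in for a set of distributions. Let a variable with $m$ values be predicted from an observation, and put $\Lambda=\log_2(1/\epsilon)$. We show that every set of distributions admits a single forecast whose Bayes decisions are, for all losses in $[0,1]$ at once, within a factor $O(\Lambda^{(m-1)/2})$ of minimax, plus $\epsilon$. The factor depends neither on the set nor on the size of the observation space, and its order is optimal. For MaxEnt with the best possible underlying measure, the optimal factor is $\Theta(\Lambda^{m-1}/\log\Lambda)$. The best all-purpose forecast must therefore, in general, violate the constraints from which it is inferred.

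## 1 INTRODUCTION

Grünwald (2000) interprets the MaxEnt distribution as the minimax strategy in a game with logarithmic loss. He observes that the same distribution may be a good guide in one prediction task and a poor one in another, and he classifies its uses by how far they can be trusted. Every loss function has a MaxEnt principle of its own (Grünwald & Dawid, 2004), but these principles recommend different distributions. The point of inferring a distribution, however, is to do it once and then use it for whatever decision comes up. Can any single distribution serve in this way, and can MaxEnt supply it?

Exact solutions are known for special sets of distributions (Huber & Strassen, 1973; van Ommen et al., 2016). Here we answer both questions for arbitrary sets, with matching upper and lower bounds. One forecast is always nearly minimax for all bounded losses, however complicated the set and the observation may be. MaxEnt with the uniform measure has no comparable guarantee. A suitable measure restores one, but with almost the square of the optimal factor. We also find the optimal factor by which MaxEnt can be made *safe*, meaning that it does not underestimate its own loss.

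Sections 2 and 3 fix notation and show what goes wrong with ordinary MaxEnt. Section 4 states the results. Sections 5 and 6 prove the upper bounds, and Section 7 the lower bounds.

## 2 PRELIMINARIES

The sample space is a finite set $\Omega_Z\times\Omega_Y$, where $\Omega_Y=\{1,\dots,m\}$ and $m\ge2$. Agent observes $Z$, takes a decision, and suffers a loss that depends on $Y$. She knows only that Nature's distribution lies in a set $\mathcal C$. The standard example is a set of expectation constraints,

$$\mathcal C=\{P : E_P[\phi(Z,Y)]=t\},\tag{1}$$

with $\phi$ vector valued. A problem on a finer sample space reduces to this setting by passing to the possible laws of $(Z,Y)$.

A *task* is a function $L:\Omega_Y\times\mathcal D\to[0,1]$, where $\mathcal D$ is any finite set of decisions. A *rule* $\delta$ assigns to each $z$ a decision or a distribution over decisions; in the latter case losses are averaged. The worst-case risk of $\delta$ and the minimax value of the task are

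$$R(\delta,L)=\max_{P\in\mathcal C}E_P[L(Y,\delta(Z))],\qquad V(L)=\min_\delta R(\delta,L).$$

A *forecast* $Q$ specifies a distribution $Q(\cdot\mid z)$ on $\Omega_Y$ for each $z$. A rule is *$Q$-Bayes* if at each $z$ it uses only decisions $a$ that minimize $\sum_yQ(y\mid z)L(y,a)$. A joint distribution yields a forecast by conditioning, with an arbitrary choice at values of probability zero.

**Regularity conditions** The set $\mathcal C$ is non-empty, compact and convex. Taking the closed convex hull changes neither $R$ nor $V$, so Theorem 1 below extends to all non-empty sets. We delete values of $Z$ that are impossible under every $P\in\mathcal C$.

**Notational convention** We write $P_z$ for the vector $(P(z,y))_y$, $|p|$ for the sum of the entries of $p$, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise. Throughout, $d=m-1$ and $\Lambda=\log_2(1/\epsilon)$.

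## 3 MAXENT OUTSIDE ITS OWN GAME

Given a strictly positive measure $M$ on the sample space, MaxEnt selects

$$P^{me}_M=\arg\max_{P\in\mathcal C}E_P\Big[-\ln\frac{P(Z,Y)}{M(Z,Y)}\Big].$$

The result depends on $M$, or equivalently on how the problem is represented. Grünwald (2000, Section 8.3) proposes to make $M$ uniform on the range of $\phi$, and to predict only variables determined by $\phi$. This removes the dependence on the representation, but it does not protect Agent's decisions.

**Example 1 (insurance)** Let $Z$ be constant, let $Y$ take the three values $0,1,N$ with $N\ge2$, and impose $E[Y]=1/3$. Here $\phi=Y$, so the proposal applies. It gives $P^{me}_M(y)\propto\beta^y$. The mean of this distribution increases with $\beta$ and exceeds $1/3$ at $\beta=1/2$. Hence $\beta<1/2$ and $P^{me}_M(N)<2^{-N}$.

Agent may insure at cost $2^{-N}$. If she does not, she loses $1$ when $Y=N$. MaxEnt tells her not to insure, which has worst-case risk $1/(3N)$, whereas $V(L)\le2^{-N}$. For $\epsilon=1/(6N)$, the inequality $R\le\alpha V+\epsilon$ therefore requires $\alpha\ge\epsilon\,2^{1/(6\epsilon)}$.

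## 4 THE PRICE OF A SINGLE DISTRIBUTION

**Definition 1** *A forecast $Q$ is $(\alpha,\epsilon)$-minimax for $\mathcal C$ if, for every task $L$ and every $Q$-Bayes rule $\delta$,*

$$R(\delta,L)\le\alpha V(L)+\epsilon .$$

*A distribution $Q\in\mathcal C$ is $(\alpha,\epsilon)$-safe if, for all such $L$ and $\delta$,*

$$R(\delta,L)\le\alpha\,E_Q[L(Y,\delta(Z))]+\epsilon .$$

Safety compares the loss Agent may actually incur with the loss she expects. It is the stronger property, because $E_Q[L(Y,\delta(Z))]\le V(L)$ when $Q\in\mathcal C$ and $\delta$ is $Q$-Bayes.

In the following theorems, $C_m$, $C'_m$ and $\epsilon_m$ are positive constants that depend only on $m$, and $0<\epsilon<\epsilon_m$.

**Theorem 1** *(a) Every $\mathcal C$ has an $(\alpha,\epsilon)$-minimax forecast with $\alpha=C_m\Lambda^{(m-1)/2}$.*

*(b) Some $\mathcal C$ of form (1) has no $(\alpha,\epsilon)$-minimax forecast with $\alpha=C'_m\Lambda^{(m-1)/2}$.*

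**Theorem 2** *(a) For every $\mathcal C$ there is a measure $M$ such that $P^{me}_M$ is $(\alpha,\epsilon)$-minimax with $\alpha=C_m\Lambda^{m-1}/\log\Lambda$.*

*(b) For some $\mathcal C$ of form (1), no member of $\mathcal C$ is $(\alpha,\epsilon)$-minimax with $\alpha=C'_m\Lambda^{m-1}/\log\Lambda$.*

**Theorem 3** *(a) For every $\mathcal C$ there is a measure $M$ such that $P^{me}_M$ is $(\alpha,\epsilon)$-safe with $\alpha=C_m\Lambda^{m-1}$.*

*(b) For some $\mathcal C$ of form (1), no member of $\mathcal C$ is $(\alpha,\epsilon)$-safe with $\alpha=C'_m\Lambda^{m-1}$.*

The upper bounds hold however Agent breaks ties. The tasks used in the lower bounds defeat every way of breaking them.

**Basic interpretation** For binary $Y$, Theorem 1 gives one forecast with risk $O(V(L)\sqrt{\log(1/\epsilon)})+\epsilon$ in every task. The observation may consist of any number of features, tied to $Y$ by any number of constraints. Only the number of values of the predicted variable affects the price. The guarantee says most when $V(L)$ is small compared with the largest possible loss, as it is for rare and costly events.

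Grünwald (2000) suggests viewing the MaxEnt distribution as "wrong yet useful". Theorems 1 and 2 show that the most useful forecast may have to be one that Agent *knows* to be wrong. On the set in Theorem 2(b), for small $\epsilon$, a forecast achieving the bound of Theorem 1(a) cannot be the conditional distribution of any member of $\mathcal C$. This excludes every principle that selects a member of $\mathcal C$, whichever entropy and measure it uses.

## 5 CELLS AND FIXED POINTS

We group forecasts into about $\Lambda^d$ cells, within each of which the odds are nearly constant. Put $J=\lceil2\Lambda\rceil$ and $\eta=2^{1-J}\le2\epsilon^2$, and assume $m\eta\le1$. For $p\in[0,\infty)^m$ define $\bar p=p+\eta|p|\mathbf 1$. This map is linear and monotone.

The cells are indexed by the $n=(2J+1)^d$ vectors $c\in\mathbb Z^m$ with $c_m=0$ and $|c_y|\le J$. Let $u_c(y)=2^{c_y}$ and

$$B_c=\{p\ge0:\ \lambda u_c\le\bar p\le2\lambda u_c\text{ for some }\lambda\ge0\}.$$

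These sets are closed. For $p\ne0$, the ratio of two entries of $\bar p$ is at most $1+1/\eta\le2^J$. So $p$ lies in the cell with $c_y=\lfloor\log_2(\bar p(y)/\bar p(m))\rfloor$. If $B_c$ and $B_{c'}$ share a non-zero point, then $\|c-c'\|_\infty\le2$.

For a task $L$, define

$$G(p)=\min_a\sum_yp(y)L(y,a)+m\eta|p|.$$

The function $G$ is monotone and positively homogeneous, and $G(p+p')\le G(p)+2|p'|$.

**Lemma 1** *Let $0\ne p\in B_c$ and $y\in\Omega_Y$.*

*(a) If $a$ minimizes $\sum_{y'}p(y')L(y',a)$, then $L(y,a)\le2G(u_c)/u_c(y)$.*

*(b) $G(u_c)/u_c(y)\le2G(\bar p)/\bar p(y)$.*

**Proof** Take $\lambda>0$ as in the definition of $B_c$. For (a),

$$\lambda u_c(y)L(y,a)\le\sum_{y'}\bar p(y')L(y',a)\le G(p)\le G(\bar p)\le2\lambda G(u_c).$$

For (b), use $\lambda G(u_c)\le G(\bar p)$ and $\bar p(y)\le2\lambda u_c(y)$. ∎

Say that $S$ has *weight* $w$ if $S=wP$ for some $P\in\mathcal C$. By convexity, a non-negative combination of members of $\mathcal C$ has weight equal to the sum of its coefficients. Put $V^+=V(L)+3m\eta$.

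**Lemma 2** *For every $P\in\mathcal C$ and every rule $\delta$,*

$$\sum_zG(\bar P_z)\le E_P[L(Y,\delta(Z))]+3m\eta.$$

*In particular, $\sum_zG(\bar S_z)\le wV^+$ whenever $S$ has weight $w$.*

**Proof** Bound the minimum in $G(\bar P_z)$ by the value at $\delta(z)$. This gives

$$G(\bar P_z)\le\sum_yP(z,y)L(y,\delta(z))+m\eta|P_z|+m\eta|\bar P_z|.$$

Now use $|\bar P_z|\le2|P_z|$ and sum over $z$. For the last claim, take a minimax rule. ∎

Fix a member $P^\circ$ of $\mathcal C$ whose support contains the supports of all members, and let $\mathcal C'=\{(P^\circ+P)/2:P\in\mathcal C\}$. Every $Q\in\mathcal C'$ has $Q_z\ne0$ for all $z$.

**Lemma 3** *Let $A_1,\dots,A_k$ be linear functionals with non-negative coefficients, and let $\gamma>0$.*

*(a) For a distribution $\mu$ on $\mathcal C$, define*

$$\sigma_i=\big(\gamma^2+E_{P\sim\mu}[A_i(P)^2]\big)^{1/2},\qquad S^i=E_{P\sim\mu}[A_i(P)\,P]/\sigma_i .$$

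*Then $S^i$ has weight at most $1$, and $\sigma_i\le\gamma+A_i(S^i)$. If $\mu$ maximizes $\sum_i\ln\sigma_i^2$, then*

$$\sum_iA_i(P)^2/\sigma_i^2\le k\quad\text{for all }P\in\mathcal C.$$

*(b) If $Q$ maximizes $\sum_i\ln(\gamma+A_i(Q))$ over $\mathcal C'$, then*

$$\sum_i\frac{A_i(P)}{\gamma+A_i(Q)}\le2k\quad\text{for all }P\in\mathcal C.$$

*(c) Every $Q\in\mathcal C'$ equals $P^{me}_M$ for some measure $M$.*

**Proof** (a) The weight is $E_\mu[A_i]/\sigma_i\le1$, and $A_i(S^i)=\sigma_i-\gamma^2/\sigma_i\ge\sigma_i-\gamma$. At a maximum, the derivative towards the point mass at $P$ is non-positive. That is, $\sum_i(A_i(P)^2-E_\mu[A_i^2])/\sigma_i^2\le0$, which gives the bound.

(b) Differentiate in the same way towards $P'=(P^\circ+P)/2$, and use $A_i(P)\le2A_i(P')$.

(c) Let $M$ equal $Q$ on the support of $Q$, and $1$ elsewhere. On $\mathcal C$, entropy relative to $M$ is then minus the Kullback–Leibler divergence from $Q$. ∎

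**Fixed points** We will use functionals $A_i$ that depend on the cells containing the forecast, while the forecast depends on the $A_i$. Kakutani's theorem resolves this circularity. It states that a correspondence from a non-empty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

Our unknowns are probability vectors $\pi$, a point $Q\in\mathcal C'$, and a distribution $\mu$. The last enters only through the matrix $E_\mu[PP^{\mathsf T}]$, which ranges over a compact convex set, so we treat this matrix as the unknown. Each requirement below is of one of two kinds:

1. An unknown must maximize a function that is concave in that unknown and continuous in all unknowns jointly.
2. A probability vector must be supported on the indices whose condition holds. Each condition describes a closed set of values of the unknowns, and at least one condition always holds.

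Map the current values to the set of all new values that meet the requirements, with the conditions and the other unknowns evaluated at the current values. This correspondence satisfies Kakutani's hypotheses. Hence any such system of requirements has a solution.

## 6 CONSTRUCTING THE FORECASTS

We write $o_\gamma$ for a term bounded by $\gamma$ times a constant that depends only on $m$, $J$ and $|\Omega_Z|$. Each proof below ends with an additive error $3m\eta\alpha+o_\gamma$, where $\alpha$ is at most polynomial in $\Lambda$. Since $\eta\le2\epsilon^2$, the first term is at most $\epsilon/2$ for $\epsilon<\epsilon_m$. We then choose $\gamma$ to make the second at most $\epsilon/2$. This choice does not depend on the task.

### 6.1 AN OPTIMAL FORECAST

**Proof of Theorem 1(a)** The unknowns are $\mu$ and, for each $z$, a probability vector $(\pi_c(z))_c$. Define

$$A_c(P)=\sum_z\pi_c(z)\sum_y\frac{P(z,y)}{u_c(y)}.\tag{2}$$

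Take $\sigma_c$ and $S^c$ as in Lemma 3(a), and put

$$v_z=\gamma\mathbf 1+\sum_c\pi_c(z)S^c_z .$$

Require that $\mu$ maximize $\sum_c\ln\sigma_c^2$, and that $\pi_c(z)>0$ only if $v_z\in B_c$. Fix a solution. The forecast is $Q(y\mid z)=v_z(y)/|v_z|$.

Let $L$ be a task, $\delta$ a $Q$-Bayes rule, and $P^*\in\mathcal C$. Lemma 1(a) gives

$$E_{P^*}[L(Y,\delta(Z))]\le2\sum_cA_c(P^*)\,G(u_c).\tag{3}$$

Let $x\ge0$ be the Euclidean unit vector proportional to $(\sigma_cG(u_c))_c$. By the Cauchy–Schwarz inequality and Lemma 3(a),

$$E_{P^*}[L(Y,\delta(Z))]\le2\sqrt n\,\sum_cx_c\sigma_cG(u_c).\tag{4}$$

It remains to show that Nature can force a loss comparable to this sum on every rule. Put $\xi(z)=\max\{x_c:\pi_c(z)>0\}\le1$. Using $\sigma_c\le\gamma+A_c(S^c)$ and then Lemma 1(b),

$$\begin{aligned}
\sum_cx_c\sigma_cG(u_c)&\le\sum_z\xi(z)\sum_{c,y}\pi_c(z)S^c(z,y)\frac{G(u_c)}{u_c(y)}+o_\gamma\\
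&\le2\sum_z\xi(z)G(\bar v_z)\sum_y\frac{v_z(y)}{\bar v_z(y)}+o_\gamma\\
&\le2m\sum_zG\big(\xi(z)\bar v_z\big)+o_\gamma .
\end{aligned}\tag{5}$$

Define

$$\tilde x_c=\max\{x_{c'}:\|c-c'\|_\infty\le2\},\qquad W(P)=\max_c\frac{\tilde x_cA_c(P)}{\sigma_c},\qquad S=E_{P\sim\mu}[W(P)\,P].$$

If $\pi_c(z)>0$, then $\xi(z)\le\tilde x_c$, because all cells charged by $\pi(z)$ contain the non-zero point $v_z$. Therefore

$$\xi(z)v_z\le\gamma\mathbf 1+E_{P\sim\mu}\Big[\sum_c\pi_c(z)\frac{\tilde x_cA_c(P)}{\sigma_c}\,P_z\Big]\le\gamma\mathbf 1+S_z .$$

The weight of $S$ is

$$E_\mu[W]\le\Big(\sum_c\tilde x_c^2\,\frac{E_\mu[A_c^2]}{\sigma_c^2}\Big)^{1/2}\le\|\tilde x\|_2\le5^{d/2}.$$

By Lemma 2, the last sum in (5) is thus at most $5^{d/2}V^++o_\gamma$. Combining this with (4) gives

$$R(\delta,L)\le4m\,(10J+5)^{d/2}\,V^++o_\gamma .\qquad∎$$

### 6.2 A SAFE MEASURE

**Proof of Theorem 3(a)** The unknowns are $Q\in\mathcal C'$ and the vectors $\pi(z)$, with $A_c$ as in (2). Require that $Q$ maximize $\sum_c\ln(\gamma+A_c(Q))$, and that $\pi_c(z)>0$ only if $Q_z\in B_c$.

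Inequality (3) holds as before. With Lemma 3(b) it yields

$$R(\delta,L)\le4n\max_cA_c(Q)G(u_c)+o_\gamma .$$

By Lemmas 1(b) and 2, for every $c$,

$$A_c(Q)G(u_c)\le2m\sum_zG(\bar Q_z)\le2m\big(E_Q[L(Y,\delta(Z))]+3m\eta\big).$$

So $Q$ is safe with $\alpha=8mn$. Lemma 3(c) supplies the measure. ∎

### 6.3 AN OPTIMAL MEASURE

To gain a factor $\log\Lambda$ we separate two kinds of outcomes. Where a certain mixture of Nature's strategies is not much larger than $Q$, a square-root argument still works. Where it is much larger, Nature can shift the odds through $\log n$ consecutive cells, and these can be treated as one.

**Proof of Theorem 2(a)** Put $\theta=n^{1/4}$ and $s=\lfloor\frac15\log_2n\rfloor$. For small $\epsilon$ we have $s\ge1$ and $s2^s\le\theta$.

*Segments.* For each $y$ fix some $y^*\ne y$, and rescale $u_c$ to $u^y_c=u_c/u_c(y^*)$. The entries of $u_c^y$ are powers of $2$ with exponents in $[-2J,2J]$. Divide these exponents into blocks of at most $s$ consecutive integers.

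Put two cells in the same *$y$-segment* if their vectors $u^y_c$ agree outside coordinate $y$ and their exponents at $y$ lie in the same block. A segment contains at most $s$ cells. The total number of segments, over all $y$, is

$$k\le m(4J+1)^{d-1}\lceil(4J+1)/s\rceil=O(\Lambda^d/\log\Lambda).$$

For a $y$-segment $b$, let $t_b$ be the coordinatewise maximum of the vectors $u^y_c$, $c\in b$. For $c\in b$, the vectors $t_b$ and $u^y_c$ agree outside coordinate $y$, and $t_b(y)\le2^su^y_c(y)$.

*The fixed point.* The unknowns are $Q\in\mathcal C'$, $\mu$, and for each $(z,y)$ a probability vector with $2n$ entries $\pi^-_c(z,y)$, $\pi^+_c(z,y)$. For each pair $(c,y)$ and each $y$-segment $b$, define

$$A_{c,y}(P)=\sum_z\pi^-_c(z,y)\frac{P(z,y)}{u_c(y)},\qquad A_b(P)=\sum_{c\in b}\sum_z\pi^+_c(z,y)\frac{P(z,y)}{u^y_c(y)} .$$

Let $\sigma_{c,y}$ and $S^{c,y}$ be as in Lemma 3(a) for the functionals $A_{c,y}$. We require:

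1. $\mu$ maximizes $\sum_{c,y}\ln\sigma^2_{c,y}$.
2. $Q$ maximizes $\sum_b\ln(\gamma+A_b(Q))$ over $\mathcal C'$.
3. $\pi^-_c(z,y)>0$ only if $Q_z\in B_c$ and $S^{c,y}(z,y)\le\theta\,\bar Q_z(y)$.
4. $\pi^+_c(z,y)>0$ only if $Q_z\in B_c$ and $S^{c,y}(z,y)\ge\theta\,\bar Q_z(y)$.

Fix a solution, a task $L$, a $Q$-Bayes rule $\delta$, and $P^*\in\mathcal C$. For a cell $c$ in the $y$-segment $b$, we have $G(u_c)/u_c(y)=G(u^y_c)/u^y_c(y)\le G(t_b)/u^y_c(y)$. So Lemma 1(a) gives

$$E_{P^*}[L(Y,\delta(Z))]\le2\sum_{c,y}A_{c,y}(P^*)G(u_c)+2\sum_bA_b(P^*)G(t_b).\tag{6}$$

*The first sum.* By Cauchy–Schwarz and Lemma 3(a), this sum is at most $\sqrt{mn}\sum_{c,y}\sigma_{c,y}G(u_c)$. By Lemma 3(a), requirement 3, and Lemmas 1(b) and 2,

$$\sum_{c,y}\sigma_{c,y}G(u_c)\le\theta\sum_{z,y,c}\pi^-_c(z,y)\,\bar Q_z(y)\frac{G(u_c)}{u_c(y)}+o_\gamma\le2m\theta V^++o_\gamma .$$

*The second sum.* By Lemma 3(b), this sum is at most $2k\max_bA_b(Q)G(t_b)+o_\gamma$. Fix a $y$-segment $b$ and let

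$$S=Q+\frac1s\sum_{c\in b}S^{c,y},$$

which has weight at most $2$.

Suppose that $c\in b$ and $\pi^+_c(z,y)>0$. Choose $\lambda$ with $\lambda u^y_c\le\bar Q_z\le2\lambda u^y_c$. Outside coordinate $y$ we have $\bar S_z\ge\bar Q_z\ge\lambda t_b$. At coordinate $y$, requirement 4 gives

$$\bar S_z(y)\ge\frac\theta s\,\bar Q_z(y)\ge2^s\lambda u^y_c(y)\ge\lambda t_b(y).$$

Hence

$$G(\bar S_z)\ge\lambda G(t_b)\ge\frac{Q(z,y)}{2u^y_c(y)}\,G(t_b).$$

Multiply by $\pi^+_c(z,y)$, sum over $c\in b$ and $z$, and apply Lemma 2. This gives $A_b(Q)G(t_b)\le4V^+$.

Substituting both estimates in (6),

$$R(\delta,L)\le\big(4m^{3/2}n^{3/4}+16k\big)V^++o_\gamma .$$

The factor is $O(\Lambda^d/\log\Lambda)$, and Lemma 3(c) supplies the measure. ∎

## 7 NO BETTER FORECASTS EXIST

The three constructions share a framework. Let $\ell=\lfloor\Lambda/(2m)\rfloor$, which we may assume large. From now on $c$ denotes a point of the lattice $\Gamma=\{c\in\mathbb Z^m:\sum_yc_y=0\}$. The grid

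$$\Gamma_\ell=\{c\in\Gamma:0\le c_y<\ell\text{ for all }y<m\}$$

has $\ell^d$ points. Since $\min_ye_y\le-\|e\|_\infty/d$ for $e\in\Gamma$, the constant

$$K=\sum_{e\in\Gamma}2^{\min_ye_y}$$

is finite. It depends only on $m$.

We take $\Omega_Z=\Omega_0\cup\{*\}$ with $\Omega_0\subseteq\Gamma_\ell$, and put $\kappa=2^{-\ell}/(m\ell^d)$. A distribution will be specified by masses $P(c,y)\le\kappa2^{c_y}$ for $c\in\Omega_0$. These sum to less than $1$, and the remaining mass goes to $(*,1)$. Each set $\mathcal C$ below consists of all distributions satisfying certain linear equations, so it has form (1).

We allow losses up to $U=\ell^d2^{d\ell}$. Dividing by $U$ turns such a loss into a task, so the permitted additive error becomes $U\epsilon$. Since $\epsilon\le2^{-2m\ell}$, we have $U\epsilon\le\kappa/2$ for large $\ell$.

The basic loss asks Agent to name a value of $Y$ that will not occur:

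$$L_c(y,a)=2^{-c_y}\,\mathbf 1_{a=y},\qquad a\in\Omega_Y .$$

If $(c',y)$ has mass $\kappa2^{c'_y}$, then naming $y$ at $Z=c'$ adds $\kappa2^{(c'-c)_y}$ to the risk. Naming $2$ at $Z=*$ costs nothing.

### 7.1 SAFETY

**Proof of Theorem 3(b)** Let $\Omega_0=\Gamma_\ell$. Let $\mathcal C$ consist of the distributions with $P(c,y)=\lambda_c\kappa2^{c_y}$, where $\lambda$ is a probability vector on $\Omega_0$.

For the loss $L_c$, every rule has worst-case risk at least $\kappa$, as the choice $\lambda_c=1$ shows. If $Q\in\mathcal C$ has vector $\lambda$, the loss that it expects from its Bayes rules is

$$\kappa\sum_{c'}\lambda_{c'}2^{\min_y(c'-c)_y}.$$

The sum of this quantity over $c$ is at most $\kappa K$. So for some $c$ it is at most $\kappa K/\ell^d$. Safety then requires $\kappa\le\alpha\kappa K/\ell^d+\kappa/2$, that is, $\alpha\ge\ell^d/(2K)$. ∎

### 7.2 FORECASTS THAT SATISFY THE CONSTRAINTS

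**Proof of Theorem 2(b)** Let $h=\lceil d\log_2\ell\rceil$, and let $\Omega_0$ consist of the $c\in\Gamma_\ell$ with $c_1$ divisible by $h$. Its size $N$ satisfies $\ell^d/h\le N\le2^h$. Let $\mathcal C$ consist of the distributions with

$$P(c,1)=\lambda_c\kappa2^{c_1},\qquad P(c,y)=\kappa2^{c_y}\quad(y\ge2),$$

where $\lambda$ is a probability vector on $\Omega_0$.

Given $Q\in\mathcal C$, choose $c$ such that its vector has $\lambda_c\le1/N$. Let $L$ be $L_c$ with the single entry $L_c(1,1)$ multiplied by $N/2$. Under $Q$, naming $1$ at $Z=c$ adds at most $\kappa/2$ to the risk, and naming anything else adds $\kappa$. So every $Q$-Bayes rule names $1$ there. When Nature chooses $\lambda_c=1$, the rule has risk at least $\kappa N/2$.

Now consider the following rule, which names $2$ at $*$. At $Z=c'$, put $e=c'-c$.

- If $e_1<0$, name $1$. Then $e_1\le-h$, so these points together contribute at most $\kappa(N/2)2^{-h}\le\kappa/2$ under every member of $\mathcal C$.
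- If $e_1\ge0$, the minimum of $e$ is attained at some $y\ge2$, because the entries of $e$ sum to zero. Name that $y$. These points together contribute at most $\kappa K$.

Thus $V(L)\le\kappa(K+1)$. The minimax property therefore requires $\alpha(K+1)\ge(N-1)/2$, and $N$ is at least a constant times $\Lambda^d/\log\Lambda$. ∎

### 7.3 ARBITRARY FORECASTS

An arbitrary forecast can handle each $L_c$ well. To defeat it we combine many of these losses. This needs two partitions of the grid whose parts overlap little, even after translation.

**Lemma 4** *For large $\ell$ there are an integer $r\ge\ell^{d/2}/2$, a set $\Omega_0\subseteq\Gamma_\ell$, and two partitions $\mathcal F_1,\mathcal F_2$ of $\Omega_0$, each into $r-1$ sets of size $r-1$, with the following properties.*

*(a) $|F\cap F'|\le3$ for $F\in\mathcal F_1$ and $F'\in\mathcal F_2$.*

*(b) For $F,F'\in\mathcal F_1\cup\mathcal F_2$ and $0\ne e\in\Gamma$, at most $6$ points $c\in F$ satisfy $c+e\in F'$.*

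**Proof** By Bertrand's postulate there is an odd prime $r$ between $\ell^{d/2}/2$ and $\ell^{d/2}$. The linear map $\iota(c)=\sum_{y<m}c_y\ell^{y-1}$ sends $\Gamma_\ell$ bijectively onto $\{0,\dots,\ell^d-1\}$. Identify a pair $(i,j)\in\{1,\dots,r-1\}^2$ with the grid point satisfying $\iota(c)=ri+j$. Let $\Omega_0$ be the set of these points.

Working modulo $r$, let $\mathcal F_1$ consist of the parabolas $j=\beta i^2$ and $\mathcal F_2$ of the hyperbolas $ij=\beta$, with $\beta\ne0$. Each family partitions $\Omega_0$ as required.

A translation $(f,g)$ modulo $r$ carries at most three points of one curve into another, unless the curves coincide and $(f,g)=0$. To see this, note that the first coordinate $i$ determines a point on a curve and must be a root of the following polynomial.

- For two parabolas: $(\beta-\beta')i^2-2\beta'fi+g-\beta'f^2$.
- For two hyperbolas: $gi^2+(\beta+fg-\beta')i+f\beta$.
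- From a parabola to a hyperbola: $(i+f)(\beta i^2+g)-\beta'$.

The first two vanish identically only if $f=g=0$ and $\beta=\beta'$. The third has degree three. The case of a hyperbola carried into a parabola follows by reversing the translation. Taking $(f,g)=0$ proves (a).

For (b), suppose that $c$ and $c+e$ both lie in $\Omega_0$. Their pairs differ by an integer vector $(f,g)\ne0$ with $|f|,|g|<r$ and $rf+g=\iota(e)$. There are at most two such vectors, and neither is zero modulo $r$. Each accounts for at most three points. ∎

**Proof of Theorem 1(b)** Use the set $\Omega_0$ of Lemma 4, and put $\mathcal F_y=\mathcal F_2$ for $y>2$. For $F\in\mathcal F_y$, let $P^{y,F}$ give mass $\kappa2^{c_y}$ to $(c,y)$ for each $c\in F$, and the remaining mass to $(*,1)$. Let $\mathcal C$ be the convex hull of these distributions. Their supports are disjoint apart from $(*,1)$, so $\mathcal C$ has form (1).

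Let $Q$ be any forecast. For each $c\in\Omega_0$ choose a value $a_c$ minimizing $Q(a\mid c)2^{-c_a}$. Some value $y_0$ equals $a_c$ for at least a fraction $1/m$ of the points. Hence some $F\in\mathcal F_{y_0}$ has a subset $T$ with

$$|T|\ge(r-1)/m,\qquad a_c=y_0\ \text{ for all }c\in T.$$

Consider the decision set $\Omega_Y^T$ and the loss

$$L(y,a)=\sum_{c\in T}\Big(L_c(y,a(c))+\frac\kappa r\,\mathbf 1_{a(c)\ne y_0}\Big)\le U .$$

The second term breaks ties and contributes at most $\kappa$ in total. A Bayes decision minimizes each summand separately. So at $Z=c\in T$, every $Q$-Bayes rule has $a(c)=y_0$. Under $P^{y_0,F}$ its risk is at least $\kappa|T|$.

We now exhibit a much better rule. Choose $y_1\in\{1,2\}$ with $\mathcal F_{y_1}\ne\mathcal F_{y_0}$. At $Z=*$, set every $a(c)=2$. At $Z=c'\in\Omega_0$, let $a(c)=y_1$ if $c=c'$, and otherwise let $a(c)$ be a value $y$ minimizing $(c'-c)_y$. Under any $P^{y,F'}$, the risk of this rule has three parts.

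- The tie-breaking terms contribute at most $\kappa$.
- The pairs with $c=c'$ contribute only if $y=y_1$. They then contribute at most $\kappa|F\cap F'|\le3\kappa$.
- A pair $c\in T$, $c'\in F'$ with $e=c'-c\ne0$ contributes at most $\kappa2^{\min_{y'}e_{y'}}$. By Lemma 4(b), these pairs contribute at most $6\kappa K$ in total.

Thus $V(L)\le\kappa(4+6K)$. If $Q$ is $(\alpha,\epsilon)$-minimax, it follows that

$$\alpha\,(4+6K)\ge\frac{r-1}m-\frac12 .$$

Since $r\ge\ell^{d/2}/2$, the factor $\alpha$ is at least a constant times $\Lambda^{d/2}$. ∎

## 8 FINAL REMARKS

**Limitations** The bounds are sharp in $\epsilon$ for each fixed $m$; we have not optimized their dependence on $m$. The forecasts and measures depend on $\mathcal C$ and $\epsilon$, though not on the task. They come from a fixed point theorem, and we give no efficient algorithm for finding them. Losses may depend on $Z$ only through the decision.

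**Related Work** The logarithmic game appears in (Topsøe, 1979) and (Grünwald, 2000), and its extension to other losses in (Grünwald & Dawid, 2004). Grünwald and Halpern (2011) study minimax rules based on an observation, which are our benchmark. Our notion of safety is an approximate, one-sided relative of the notions in (Grünwald, 2000, 2018). The later paper points out the lack of a general theory for mapping a set of distributions to a single one.

The closest earlier results are exact and concern special sets. Huber and Strassen (1973) find one least favorable pair for all test levels when the hypotheses are given by 2-alternating capacities. Van Ommen et al. (2016) obtain updates that are minimax for symmetric losses in Monty Hall problems with a graph or matroid structure. Kiyani et al. (2025) show that acting on a forecast is minimax over the set of distributions for which that forecast is decision calibrated. In our problem the set is given first and is arbitrary. We know of no earlier guarantee for all bounded losses that is uniform over such sets and over observation spaces.

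Omniprediction (Gopalan et al., 2022) and the universal simulators of Hu and Vadhan (2025) also serve many losses with one forecast. There the underlying distribution is fixed, and the difficulty is statistical or computational. For binary classification with varying costs, our question is related to nested decompositions in interpolation theory (Cwikel & Keich, 2001).

Several of our tools are classical. Lemma 3(a) is the optimality condition for a diagonal D-optimal design (Kiefer & Wolfowitz, 1960). Its use to gain a square root is modeled on John's ellipsoid theorem and the Kadec–Snobar projection theorem. Fixed points are a familiar route to calibrated forecasts (Kakade & Foster, 2008). The parabolas in Lemma 4 follow the Sidon sets of Erdős and Turán (1941).
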